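# Event-Triggered MPC for Saturated LPV Systems with Constant State Delays: Optimality up to a Margin at a Per-Step Cost Independent of the Delay Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study event-triggered model predictive control (ETMPC) of polytopic linear parameter-varying (LPV) plants with $l$ known constant state delays, a saturating actuator and bounded disturbances. The state is measured and must stay in a bounded symmetric polytope or ellipsoid. The cost is the worst-case transmission rate, optionally combined with an average quadratic cost. Lyapunov–Krasovskii designs for such plants are only sufficient, while exact designs work in a dimension that grows with the delays. We show that an arbitrarily small disturbance margin removes this conflict.

Suppose that some causal controller meets the constraints when the disturbance set is enlarged by $\varepsilon$. We construct an adaptive ETMPC whose cost for the original disturbance set exceeds that of the best such controller by at most $\varepsilon$. It meets the constraints from every initial history that any such controller can handle, and it is regionally input-to-state stable with a delay-independent gain. For fixed $\varepsilon$ and $l$, its work per step is bounded independently of the delay lengths. Up to the same margin, the maximal robust controlled invariant set is described by linear matrix inequalities of size linear in the longest delay, and arbitrary delays can be replaced by delays of length $O(\varepsilon^{-2l})$. Without a margin, membership in that set is PSPACE-hard for one fixed plant. The constants grow very quickly with $1/\varepsilon$, so these are complexity results and not yet a practical algorithm.

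***Keywords:*** Model predictive control; event-triggered control; linear parameter-varying systems; state delays; actuator saturation

## 1. Introduction

An event-triggered controller should keep the plant within its constraints while transmitting as rarely as possible. State delays make this difficult, because a plant with $n_x$ states and a delay of $\tau$ samples has $n_x(\tau+1)$ states after augmentation.

Lyapunov–Krasovskii methods avoid the augmentation. In the tradition of MPC based on linear matrix inequalities (LMIs) [2, 3] and of dynamic triggering [4], Zhong, Lu, Zhang and Bao [1] co-design a feedback gain and a triggering matrix for LPV plants with delays, saturation and disturbances. Their decrease conditions do not grow with the delay. These conditions are only sufficient, however, and the saving in transmissions is shown by simulation. Such a design gives no indication of how far its feasible region and transmission rate are from the best possible.

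Exact and asymptotically exact methods have the opposite drawback. Maximal invariant sets [5, 6], scenario-tree MPC [7], complete LMI hierarchies [8], robustly complete abstractions [9] and games for optimizing the sampling rate [10] would all be applied to the augmented state. Their grids or scenario trees then grow exponentially with the delay. Delay-free reductions are known for input delays [11], and invariant families of sets give tractable conditions for state delays [12]. Exact delay-independent criteria exist for the stability of uncontrolled systems [13, 14]. We know of no design for state-delayed LPV plants that is guaranteed to compete with all controllers and whose online effort does not grow with the delays.

This paper gives such a design for known constant delays, a measured state and symmetric convex constraints. Competing controllers are required to withstand a disturbance set enlarged by an arbitrary margin $\varepsilon>0$. The contributions are as follows.

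- An adaptive ETMPC comes within $\varepsilon$ of the worst-case average cost of every competitor, including nonlinear ones with unlimited memory. In particular, this holds for the transmission rate. The closed loop is regionally input-to-state stable (ISS), and the work per step is bounded independently of the delay lengths (Theorem 1).
- An LMI system of size linear in the longest delay describes a set lying between the maximal invariant sets for the enlarged and the original disturbances (Theorem 1). The exact membership problem is PSPACE-hard (Proposition 1).
- Up to the margin, finitely many short delays determine the optimal cost for all delays (Theorem 2). This gives a necessary and sufficient LMI hierarchy for feasibility with a delay-independent margin (Corollary 1).

The method regards time as a graph in which two instants are joined when they differ by one of the lags of the plant. This graph has polynomial growth, uniformly in the delays, so it splits into pieces of bounded cardinality with small boundaries. The disturbance can attack all pieces at once, which gives a lower bound on the cost. Convexity lets us blend the optimal responses on the pieces, which gives a matching controller.

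Several ingredients are borrowed. Optimization over small pieces of a graph comes from approximation algorithms [15, 16], and our random partition is of the type used in [17]. Locality of optimal control is known for linear-quadratic networks [18]. Feeding a truncation error back as a disturbance is used in system level synthesis [19]. Our adaptive variable is a zoom variable in the sense of quantized control [20].

Section 2 states the problem, Section 3 contains the design and the proofs, and Section 4 gives analytical examples.

*Notation:* Sums of sets are Minkowski sums, and $|C|$ is the cardinality of a finite set $C$. We write $\|x\|_Q^2=x^\top Qx$. The indicator of a statement is $\mathbf 1[\cdot]$, and $\Delta$ is the unit simplex in $\mathbb R^L$. Constants in $O(\cdot)$ never depend on the delay lengths.

## 2. Preliminaries and Problem Formulations

### 2.1 LPV dynamics with delays, saturation and disturbances

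We consider the plant of [1],

$$
x_{k+1}=A_0(\alpha_k)x_k+\sum_{\rho=1}^{l}A_\rho(\alpha_k)x_{k-\tau_\rho}+B(\alpha_k)u_k+w_k. \tag{1}
$$

The matrices are affine in $\alpha_k\in\Delta$, which varies arbitrarily and is not measured. The delays $1\le\tau_1<\dots<\tau_l$ are known integers, and $z_0=(x_0,\dots,x_{-\tau_l})$ is the initial history. The vector $u_k$ is the input after saturation, so

$$
u_k\in U=[-u_{\rm sat},u_{\rm sat}]^{n_u}.
$$

The disturbance lies in a compact convex set $W=-W$. In [1] this set is $W(d)=\{D\omega:\omega^\top\omega\le d^2\}$. For $w\in W$, let $|w|_W$ be the least $s\ge0$ with $w\in sW$.

The state must stay in a bounded polytope or ellipsoid $X=-X$ that has the origin in its interior. We denote by $\|\cdot\|$ the norm with unit ball $X$, and put $\|z_0\|_\infty=\max_{-\tau_l\le k\le0}\|x_k\|$. The enlarged disturbance set is

$$
W_\varepsilon=W+\varepsilon X.
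$$

Define $q=l+1$ and the *lags* $\lambda_0=1$, $\lambda_\rho=\tau_\rho+1$. For a sequence $\zeta=(x_k,u_k)_k$, put

$$
f_k(\alpha;\zeta)=\sum_{\rho=0}^lA_\rho(\alpha)x_{k-\lambda_\rho}+B(\alpha)u_{k-1}.
$$

Then (1) reads $x_k=f_k(\alpha_{k-1};\zeta)+w_{k-1}$ for $k\ge1$.

### 2.2 Event-triggered mechanism

The actuator holds its input between transmissions, so a transmission is needed exactly when $u_k\ne u_{k-1}$. The event detector reads $x_k$ at every step, and we place the control computation at the detector.

We impose no structure on competing designs. Given $z_0$, a *controller* is any rule that selects $u_k\in U$ as a function of $(\alpha_j,w_j)_{j<k}$. This includes every deterministic state-feedback law with memory, combined with any static or adaptive trigger, and in particular the scheme of [1]. Our own controller will use only the measured states.

**Definition 1.** A controller is *safe for $W$* if $x_k\in X$ for all $k$, all parameter sequences and all disturbance sequences in $W$. The set of histories in $X^{\tau_l+1}$ that admit a safe controller is denoted by $\mathcal K(\tau,W)$.

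Thus $\mathcal K(\tau,W)$ is the maximal robust controlled invariant set of the augmented plant.

### 2.3 MPC formulation

For weights $Q,R\succeq0$ and a transmission price $p\ge0$, define

$$
g_k(\zeta)=\|x_k\|_Q^2+\|u_k\|_R^2+p\,\mathbf 1[u_k\ne u_{k-1}].
$$

Since the disturbance is persistent, we use the average cost

$$
J_\infty=\sup_{\alpha,\,w}\ \limsup_{N\to\infty}\frac1N\sum_{k=1}^Ng_k(\zeta). \tag{2}
$$

Let $J^*(\tau,W)$ be the infimum of (2) over all initial histories and all controllers that are safe for $W$. It is $+\infty$ if there are none. For $Q=0$, $R=0$ and $p=1$, it is the minimal worst-case transmission rate.

### 2.4 Problem formulations

We address three questions.

1. Can a controller approach $J^*$, with constraint satisfaction and ISS, at an online effort that does not grow with the delays?
2. Does $\mathcal K$ have a nearly exact description whose size is linear in the longest delay?
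3. Can finitely many problems determine what is achievable for all delays?

Sections 3.1–3.3 answer the first two, and Section 3.4 answers the third.

## 3. Adaptive ETMPC Controller Design

Fix $0<\varepsilon\le1$. Choose $K\ge1$ such that $W+X\subseteq KX$, and such that $\|f_k(\alpha;\zeta)\|\le K$ and $g_k(\zeta)\le K$ for all $\alpha\in\Delta$ and all sequences $\zeta$ in $X\times U$. Set

$$
\delta=\frac{\varepsilon}{8K},\qquad \kappa=\frac1{1+\delta},\qquad m=\Big\lceil\frac{22qK}{\delta}\Big\rceil,\qquad r=\Big\lceil\frac{32qKm}{\varepsilon}\Big\rceil. \tag{3}
$$

Then $r=O(\varepsilon^{-2})$.

Choose a finite set $\mathcal A\subseteq\Delta$ such that every $\alpha\in\Delta$ has an approximant $a\in\mathcal A$ with $\|f_k(\alpha;\zeta)-f_k(a;\zeta)\|\le1/m$ for all sequences $\zeta$ in $X\times U$. Choose a finite set $\mathcal N=-\mathcal N\subseteq W_\varepsilon$ that contains $0$ and comes within $1/m$ of every point of $W_\varepsilon$. Elements of $\mathcal A\times\mathcal N$ are called *symbols*. None of these choices depends on $\tau$.

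### 3.1 Lower bound of the infinite-horizon cost $J_\infty$

We use scenario-tree predictions as in [7], but on sets of times that need not be intervals. For a finite set $C\subset\mathbb Z$, define its interior

$$
C^\circ=\{k\in C:\ k\ge1,\ k-\lambda_\rho\in C\text{ for }\rho=0,\dots,l\}.
$$

Let $\xi=(\xi_0,\dots,\xi_{-\tau_l})\in X^{\tau_l+1}$, extended by zero to earlier times.

**Definition 2.** A *table on $C$ with history $\xi$* assigns to each symbol sequence $s=(a_k,v_k)_{k\in C^\circ}$ values $\zeta_k[s]=(x_k[s],u_k[s])\in X\times U$, $k\in C$, such that:

- (T1) $\zeta_k[s]$ depends only on the symbols at times $\le k$;
- (T2) $x_k[s]=f_k(a_k;\zeta[s])+v_k$ for $k\in C^\circ$;
- (T3) $x_k[s]=\xi_k$ for $k\le0$.

At positive times outside $C^\circ$, the table may choose the state freely in $X$. Existence of a table is a finite LMI feasibility problem whose size is bounded in terms of $|C|$.

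If $C$ consists of positive times, its tables depend neither on $\xi$ nor on the position of $C$. In that case define

$$
\operatorname{val}(C)=\inf_{\text{tables}}\ \max_s\sum_{k\in C^\circ}g_k(\zeta[s]), \tag{4}
$$

with value $+\infty$ if there is no table. For any other finite set, $\operatorname{val}(C)$ means the value of a translate of $C$ in the positive times. Problem (4) is a finite mixed-integer convex program, with one binary transmission decision at each node of the tree.

**Lemma 1.** *The infimum in (4) is attained when it is finite. Let $C_1,C_2,\dots$ be disjoint finite sets of positive times, and let a controller be safe for $W_\varepsilon$. Then there is a single sequence $(\alpha_k,w_k)$ in $\Delta\times W_\varepsilon$ whose closed-loop trajectory satisfies*

$$
\sum_{k\in C_i^\circ}g_k(\zeta)\ge\operatorname{val}(C_i)\qquad\text{for all }i.
$$

*Proof.* Consider the following game on a set $C$ of positive times, played in increasing order of time. At $k\in C^\circ$, the maximizer picks a symbol, (T2) determines $x_k$, and the minimizer picks $u_k\in U$. At $k\in C\setminus C^\circ$, the minimizer picks $(x_k,u_k)\in X\times U$. The payoff is $\sum_{k\in C^\circ}g_k$, or $+\infty$ if some state leaves $X$.

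The maximizer has finitely many moves. The minimizer's moves lie in compact sets, and the payoff is lower semicontinuous in them. Backward induction therefore gives a value and optimal strategies for both players. Minimizer strategies with finite worst-case payoff correspond to tables. Hence the value is $\operatorname{val}(C)$, and it is attained. The maximizer's optimal strategy secures at least $\operatorname{val}(C)$ against every sequence of moves of the minimizer.

Now run the closed loop. For $k\in C_i^\circ$, let $(\alpha_{k-1},w_{k-1})$ be the symbol prescribed by the maximizer's strategy on $C_i$, given the play at the earlier times of $C_i$. At all other times use a fixed symbol. These prescriptions do not conflict, because the sets are disjoint. Since the controller is safe, the trajectory restricted to each $C_i$ is a legal play of the game on $C_i$. The inequality follows. ∎

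We next choose the sets. Join two integers by an edge when they differ by some $\lambda_\rho$, and let $\operatorname{dist}$ be the resulting graph distance. The ball of radius $j$ about $0$ is

$$
S_j=\{n\cdot\lambda:\ n\in\mathbb Z^q,\ \|n\|_1\le j\},\qquad |S_j|\le(2j+1)^q.
$$

Put $P=4r\lambda_l+1$, and let $\pi$ be a ranking of the residues modulo $P$. The points of any ball of radius $2r$ have distinct residues, so $\pi$ ranks them without ties. Define the *cells*

$$
C_c=\{k:\ c\text{ is the top-ranked point of }k+S_r\}\subseteq c+S_r,\qquad c\in\mathbb Z.
$$

The nonempty cells form a $P$-periodic partition of $\mathbb Z$. Call $k$ *deep* if $k+S_m$ lies in the cell of $k$. Let $\Theta(\pi)$ be the fraction of times in a period that are not deep, and put

$$
V(\pi)=\frac1P\sum_{c=1}^P\operatorname{val}(C_c),\qquad \nu(\tau)=\mathbb E\,V(\pi)=\mathbb E\operatorname{val}(C_0). \tag{5}
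$$

Here $\pi$ is uniformly random. The last expectation is a finite average over the rankings of $S_{2r}$.

The first inequality in the next lemma is a simple form of Macaulay's growth bound for sumsets; see [21].

**Lemma 2.** *For all delays,*

$$
|S_{j+1}|\le\Big(1+\frac{2q}{j+1}\Big)|S_j|,\qquad \mathbb E\,\Theta(\pi)\le\frac{\varepsilon}{4K}. \tag{6}
$$

*Moreover, $V(\pi)\le J^*(\tau,W_\varepsilon)$ for every ranking $\pi$.*

*Proof.* Each point of $S_j$ is a sum of exactly $j$ of the $2q+1$ generators $0,\pm\lambda_\rho$. Represent it by its lexicographically smallest vector of multiplicities, and let $M_j$ be the set of these vectors. If $n\in M_{j+1}$ and $n_i>0$, then lowering $n_i$ by one gives an element of $M_j$. Indeed, raising the $i$th entry of a smaller representative would give a representative smaller than $n$. Hence

$$
(j+1)|M_{j+1}|=\sum_{n\in M_{j+1}}\sum_in_i\le\sum_{n'\in M_j}\sum_i(n'_i+1)=(j+2q+1)|M_j|.
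$$

This proves the first inequality.

Suppose that the top-ranked point $c$ of $k+S_{r+m}$ lies in $k+S_{r-m}$. For every $k'\in k+S_m$ we then have $c\in k'+S_r\subseteq k+S_{r+m}$, so $k'\in C_c$ and $k$ is deep. This event has probability

$$
\frac{|S_{r-m}|}{|S_{r+m}|}\ge1-\frac{4qm}{r-m+1}\ge1-\frac{8qm}{r}\ge1-\frac{\varepsilon}{4K}.
$$

Finally, take any controller that is safe for $W_\varepsilon$, and apply Lemma 1 to the cells contained in the positive times. Stage costs are nonnegative, so the cost on $[1,N]$ is at least the total value of the cells contained in $[1,N]$. By periodicity, this total divided by $N$ tends to $V(\pi)$. ∎

### 3.2 Invariant set

Call the sets $c+S_r$, $c\in\mathbb Z$, *windows*. Our approximation of the maximal invariant set is

$$
\Gamma=\{\xi\in X^{\tau_l+1}:\ \text{every window has a table with history }\xi\}. \tag{7}
$$

Windows with $c\le-r\lambda_l$ impose no condition, and those with $c>r\lambda_l$ all impose the same one. So $\Gamma$ is the projection of a system of $O(\tau_l)$ LMI blocks, each of size bounded independently of $\tau$.

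**Lemma 3.** *We have $\mathcal K(\tau,W_\varepsilon)\subseteq\Gamma$. The four conditions*

$$
\Gamma\ne\emptyset,\qquad \operatorname{val}(S_r)<\infty,\qquad \nu(\tau)<\infty,\qquad 0\in\Gamma
$$

*are equivalent, and they imply $\operatorname{val}(C)<\infty$ for every $C\subseteq S_r$.*

*Proof.* Take a controller that is safe for $W_\varepsilon$ from $\xi$, and a window $C$. Given $s$, apply $(\alpha_{k-1},w_{k-1})=s_k$ for $k\in C^\circ$ and a fixed symbol otherwise. The resulting trajectories, extended by zero where undefined and restricted to $C$, form a table. Thus $\xi\in\Gamma$.

If $\Gamma\ne\emptyset$, a window in the positive times has a table, so $\operatorname{val}(S_r)<\infty$. Such a table restricts to any subset $C$ after the symbols outside $C^\circ$ are frozen. Hence all subsets have finite value and $\nu(\tau)<\infty$. Conversely, $C_0=S_r$ whenever $0$ is top-ranked in $S_{2r}$, so $\nu(\tau)<\infty$ implies $\operatorname{val}(S_r)<\infty$.

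Suppose now that $\operatorname{val}(S_r)<\infty$. Shift a table from a positive window to an arbitrary window. At the shifted interior times that are $\le0$, freeze the symbol to $(a_*,0)$ for a fixed $a_*\in\mathcal A$. Then

$$
\tfrac12\big(\zeta[(a_k,v_k)_k]-\zeta[(a_k,-v_k)_k]\big)
$$

lies in $X\times U$ by symmetry and convexity. It satisfies (T1) and (T2), and it vanishes at times $\le0$. Hence $0\in\Gamma$. ∎

The inclusion $\Gamma\subseteq\mathcal K(\tau,W)$ will follow from Theorem 1.

### 3.3 Adaptive ETMPC algorithm

We first turn a table into a causal *tracker*, which accepts unquantized data and a varying scale.

**Lemma 4.** *Take a table on $C$ with history $\xi$. Let $\gamma_k>0$, with $\gamma_k=\gamma_0$ for $k\le0$. For $k\ge1$, let $\hat\alpha_k\in\Delta$ and $h_k\in\gamma_kW_\varepsilon$. Put $b_k=\max\{\gamma_j:j\in C,\ j\le k\}$. Then one can compute, causally and with at most $2|C|$ table look-ups per time, values $\zeta^C_k=(x^C_k,u^C_k)\in b_k(X\times U)$, $k\in C$, such that $x^C_k=\gamma_0\xi_k$ for $k\le0$ and*

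$$
\|x_k^C-f_k(\hat\alpha_k;\zeta^C)-h_k\|\le 2b_k/m\qquad(k\in C^\circ). \tag{8}
$$

*If $C$ consists of positive times, the table is optimal, and $\gamma_k$ is constant on $C$ and at most $1$, then $\sum_{k\in C^\circ}g_k(\zeta^C)\le\operatorname{val}(C)$.*

*Proof.* For $k\in C^\circ$, round $\hat\alpha_k$ to $a_k\in\mathcal A$ and round $h_k/b_k\in W_\varepsilon$ to $v_k\in\mathcal N$. Let $s=(a_k,v_k)_k$. For $j\in C$, let $s^{j,\pm}$ have entries $(a_k,0)$ for $k<j$ and $(a_k,\pm v_k)$ for $k\ge j$. Write $j_0=\min C$, and let $j^-$ be the predecessor of $j$ in $C$. Define

$$
\zeta^C_k=b_{j_0}\zeta_k[s]+\sum_{j\in C,\ j_0<j\le k}(b_j-b_{j^-})\,\frac{\zeta_k[s^{j,+}]-\zeta_k[s^{j,-}]}2 .
$$

By (T1), this uses only data up to time $k$. The coefficients are nonnegative and sum to $b_k$, so $\zeta_k^C\in b_k(X\times U)$. For $k\le0$ only the first term is nonzero, and (T3) gives $x_k^C=\gamma_0\xi_k$.

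The $j$th half-difference vanishes before time $j$. At every interior time $k\ge j$, it satisfies (T2) with symbol $(a_k,v_k)$. By linearity,

$$
x^C_k=f_k(a_k;\zeta^C)+b_kv_k\qquad(k\in C^\circ).
$$

The two rounding errors give (8). If $\gamma_k=\gamma\le1$ on $C$, then $\zeta^C=\gamma\zeta[s]$, and $g_k(\gamma\zeta[s])\le g_k(\zeta[s])$. ∎

We run one tracker on every window, and one on every cell that lies in the positive times. Such cells are called *active*. The cells save transmissions, and the windows take over near cell boundaries. Their weights are

$$
\varphi^C_k=\min\Big\{1,\frac{\operatorname{dist}(k,\mathbb Z\setminus C)}m\Big\},\qquad \varphi^c_k=(1-\chi_k)\frac{\mathbf 1[k\in c+S_r]}{|S_r|}, \tag{9}
$$

for an active cell $C$ and a window $c+S_r$, where $\chi_k=\sum_C\varphi_k^C\in[0,1]$. We use one index $i$ for both kinds of tracker and extend each $\zeta^i$ by zero outside its set.

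**Lemma 5.** *The weights are nonnegative, vanish outside their sets, and satisfy*

$$
\sum_i\varphi^i_k=1,\qquad \sum_i|\varphi^i_k-\varphi^i_{k-\lambda_\rho}|\le\frac5m\quad(\rho=0,\dots,l). \tag{10}
$$

*Proof.* Each time lies in exactly $|S_r|$ windows, which gives the identity. At most two cells contain $k$ or $k-\lambda_\rho$, and the weight of each changes by at most $1/m$. So the cells contribute at most $2/m$, and $|\chi_k-\chi_{k-\lambda_\rho}|\le2/m$. By (6), the windows contribute at most

$$
\frac2m+\frac{2(|S_{r+1}|-|S_r|)}{|S_r|}\le\frac2m+\frac{4q}{r+1}\le\frac3m. \qquad ∎
$$

---

**Algorithm 1: Adaptive event-triggered MPC**

*Offline.* Choose $\mu\in[\tfrac12,1)$ and a ranking $\pi$. Set $T=\lceil8K/\varepsilon\rceil P$. Solve (4) for all subsets of $S_r$.

*Initialization.* Choose $\beta_0\in\{1,\mu,\mu^2,\dots\}$ and $\xi\in\Gamma$ with

$$
\|z_0-\kappa\beta_0\xi\|_\infty\le\delta\kappa\beta_0. \tag{11}
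$$

Set $\beta_k=\beta_0$ and $y_k=\kappa\beta_0\xi_k$ for $k\le0$. All trackers use the scale $\gamma_k=\kappa\beta_k$. A window that contains nonpositive times gets its table, with history $\xi$, by solving its LMIs when it is first needed. Compute $u_0$ as in line 4 and transmit it.

*For $k=1,2,\dots$:*

1. Set $\beta_k^-=\mu\beta_{k-1}$ if $T$ divides $k$, and $\beta_k^-=\beta_{k-1}$ otherwise.
2. Measure $x_k$. Let $\beta_k\ge\beta_k^-$ be the smallest integer power of $\mu$ for which some $\hat\alpha_k\in\Delta$ gives
$$h_k:=x_k-f_k(\hat\alpha_k;(y,u))\in\kappa\beta_kW_\varepsilon .$$
3. Advance every tracker whose set contains $k$, using $(\hat\alpha_k,h_k,\gamma_k)$.
4. Set $(y_k,u_k)=\sum_i\varphi_k^i\zeta_k^i$.
5. Transmit $u_k$ if $u_k\ne u_{k-1}$. Otherwise the actuator holds its input.

---

Condition (11) has explicit solutions in two cases. If $z_0\in\Gamma$, take $\beta_0=1$ and $\xi=z_0$. If $\|z_0\|_\infty\le\delta\kappa\beta_0$, take $\xi=0$.

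**Theorem 1.** *Consider the plant (1) under the assumptions of Section 2. Suppose that $\Gamma\ne\emptyset$, which holds whenever some controller is safe for $W_\varepsilon$. For every initialization satisfying (11), all $\alpha_k\in\Delta$ and all $w_k\in W$, Algorithm 1 has the following properties.*

*(i) It is feasible at every step, with $x_k\in X$ and $u_k\in U$. Consequently,*

$$
\mathcal K(\tau,W_\varepsilon)\subseteq\Gamma\subseteq\mathcal K(\tau,W).
$$

*(ii) The closed loop satisfies the ISS estimate*

$$
\|x_k\|\le\max\Big\{4\beta_0\,\mu^{k/T},\ \mu^{-1}\sup_{0\le j<k}|w_j|_W\Big\}. \tag{12}
$$

*(iii) Its cost satisfies $J_\infty\le V(\pi)+K\Theta(\pi)+\varepsilon/2$. At least half of all rankings have $\Theta(\pi)\le\varepsilon/(2K)$, and for each of them*

$$
J_\infty\le J^*(\tau,W_\varepsilon)+\varepsilon. \tag{13}
$$

*(iv) Fix all data except $\tau$. The number of arithmetic operations, table look-ups and convex programs per step is bounded independently of $\tau$. So are the number of offline programs and the sizes of all programs and tables. The memory is $O(\tau_l)$, and a ranking with $\Theta(\pi)\le\varepsilon/(2K)$ can be found in $O(\tau_l)$ expected operations.*

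*Proof.* All required tables exist by Lemma 3 and (7). Line 2 is always solvable, because $W_\varepsilon$ has the origin in its interior. We proceed in five steps.

*Step 1 (Blending error).* Put

$$
e_k=x_k-y_k,\qquad H=(2r+1)\lambda_l,\qquad \hat\beta_k=\max_{k-H\le j\le k}\beta_j.
$$

Two times in the same cell or window differ by at most $2r\lambda_l$. By Lemma 4, all tracker values at times in $[k-\lambda_l,k]$ therefore lie in $\kappa\hat\beta_k(X\times U)$. We claim that

$$
\|e_k\|\le\delta\kappa\hat\beta_k\qquad(k\ge-\tau_l). \tag{14}
$$

For $k\le0$ this is (11). Note also that $y_j=\sum_i\varphi_j^ix_j^i$ holds for $j\le0$, by Lemma 4.

For $k\ge1$, let $d^i_k=x_k^i-f_k(\hat\alpha_k;\zeta^i)-h_k$. The definition of $h_k$ gives

$$
-e_k=\sum_i\varphi_k^id_k^i+\Big[\sum_i\varphi^i_kf_k(\hat\alpha_k;\zeta^i)-f_k(\hat\alpha_k;(y,u))\Big]. \tag{15}
$$

If $k$ is interior to set $i$, then $\|d_k^i\|\le2\kappa\hat\beta_k/m$ by (8). If $k$ belongs to set $i$ but is not interior, then $\varphi^i_{k-\lambda_\rho}=0$ for some $\rho$. By (10), these sets have total weight at most $5q/m$, and each has $\|d_k^i\|\le3K\kappa\hat\beta_k$.

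The bracket in (15) equals

$$
\sum_{\rho=0}^lA_\rho(\hat\alpha_k)\sum_i(\varphi_k^i-\varphi^i_{k-\lambda_\rho})x^i_{k-\lambda_\rho}+B(\hat\alpha_k)\sum_i(\varphi^i_k-\varphi^i_{k-1})u^i_{k-1}.
$$

By (10) and the choice of $K$, its norm is at most $5K\kappa\hat\beta_k/m$. Therefore

$$
\|e_k\|\le\frac{2+15qK+5K}m\,\kappa\hat\beta_k\le\frac{22qK}m\,\kappa\hat\beta_k,
$$

which proves (14). Since $\kappa(1+\delta)=1$, we obtain

$$
\|x_k\|\le\hat\beta_k,\qquad (y_k,u_k)\in\kappa\hat\beta_k(X\times U)\qquad(k\ge0). \tag{16}
$$

*Step 2 (Recursive feasibility).* Assume inductively that $\beta_j\le1$ for $j<k$. By (16), the commands issued so far lie in $U$ and pass through the saturation unchanged. For the true parameter,

$$
x_k-f_k(\alpha_{k-1};(y,u))=\kappa w_{k-1}+\Big[\kappa\delta w_{k-1}+\sum_{\rho=0}^lA_\rho(\alpha_{k-1})e_{k-\lambda_\rho}\Big]. \tag{17}
$$

The adaptive variable decreases only at multiples of $T$, and then by the factor $\mu$. Since $H+\lambda_l\le T$, it follows that $\hat\beta_{k-\lambda_\rho}\le\beta_k^-/\mu\le2\beta_k^-$.

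Let $\eta=\max\{\beta_k^-,|w_{k-1}|_W\}\le1$. The first term on the right of (17) lies in $\kappa\eta W$. By (14), the bracket has norm at most $3K\delta\kappa\eta\le\varepsilon\kappa\eta$. Hence (17) lies in $\kappa\eta W_\varepsilon$. Both $\beta_k^-$ and $1$ are powers of $\mu$, so line 2 gives

$$
\beta_k\le1,\qquad \beta_k\le\max\{\beta_k^-,\ \mu^{-1}|w_{k-1}|_W\}. \tag{18}
$$

This closes the induction, and (16) gives the constraints. Every $z_0\in\Gamma$ admits an initialization, so $\Gamma\subseteq\mathcal K(\tau,W)$. Together with Lemma 3, this proves (i).

*Step 3 (ISS).* Iterating (18) gives

$$
\beta_k\le\max\Big\{\beta_0\mu^{\lfloor k/T\rfloor},\ \mu^{-1}\sup_{0\le j<k}|w_j|_W\Big\}.
$$

For $j\ge k-H$ we have $\lfloor j/T\rfloor\ge k/T-2$. Since $\mu^{-2}\le4$, (16) yields (12).

*Step 4 (Cost).* Call $k$ *regular* if it is deep, its cell $C$ is active, and $\beta$ is constant on $C$. Then $k\in C^\circ$ and $\varphi^C_k=\varphi^C_{k-1}=1$, so

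$$
y_k=x_k^C,\qquad u_k=u_k^C,\qquad u_{k-1}=u^C_{k-1}.
$$

Since $x_k,y_k\in X$ and $\|e_k\|\le\delta$, we have $\|x_k\|_Q^2-\|y_k\|_Q^2\le2K\delta=\varepsilon/4$. Thus the actual stage cost is at most $g_k(\zeta^C)+\varepsilon/4$. By Lemma 4, the regular times contribute at most $V(\pi)+\varepsilon/4$ to the average cost.

Every other time costs at most $K$. Only finitely many positive times lie in inactive cells, and the times that are not deep have density $\Theta(\pi)$.

It remains to count the times in cells on which $\beta$ changes. Up to time $N$, the variable $\beta$ decreases at most $N/T$ times, each time by exactly the factor $\mu$. Each increase is by at least the factor $1/\mu$, and $\beta\le1$. So there are at most $2N/T+\log_\mu\beta_0$ changes. A change affects only cells whose times all lie within $2r\lambda_l$ of it, which amounts to at most $P$ times. The affected times therefore have upper density at most $2P/T\le\varepsilon/(4K)$.

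Adding the contributions gives $J_\infty\le V(\pi)+K\Theta(\pi)+\varepsilon/2$. The rest of (iii) follows from Lemma 2 and Markov's inequality.

*Step 5 (Complexity).* Each time lies in one cell and in $|S_r|$ windows, and each of these sets has at most $|S_r|\le(2r+1)^q$ elements. At most $|S_r|$ tables with history $\xi$ are first needed at any one time. Line 2 minimizes a convex function over $\Delta$ and rounds the result. Offline there are $2^{|S_r|}$ programs of bounded size.

The ranking has $P=O(\tau_l)$ entries, and $O(\tau_l)$ trackers are running at any time. A random ranking can be drawn and its $\Theta$ evaluated in $O(P)$ operations, and on average at most two draws are needed. ∎

**Remark 1.** As in the ISS definition of [1], the transient term in (12) involves $\beta_0$. If $z_0\ne0$ lies in $\Gamma$ or satisfies $\|z_0\|_\infty\le\delta\kappa$, one of the two explicit initializations allows $\beta_0\le2\|z_0\|_\infty/(\delta\kappa)$. The transient term is then linear in the initial history. Only the decay time $T=O(\tau_l)$ in (12) depends on the delays.

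**Remark 2.** Suppose that $W=W(d)$ and $D$ has full row rank, as in the example of [1]. Choose $d_0$ with $X\subseteq W(d_0)$. Then $W_\varepsilon\subseteq W(d+d_0\varepsilon)$, so the margin amounts to a small increase of $d$. The function $d\mapsto J^*(\tau,W(d))$ is nondecreasing. Hence, for all but countably many $d$, the right side of (13) tends to the true optimum $J^*(\tau,W(d))$ as $\varepsilon\to0$.

**Remark 3.** A table has up to $(|\mathcal A||\mathcal N|)^{(2r+1)^q}$ scenarios. Theorem 1 removes the dependence on the delay lengths. It does not make the dependence on $\varepsilon$, $l$ or the plant dimensions moderate.

### 3.4 Reduction to short delays

Call two delay vectors $\tau,\tau'$ *equivalent* if their lags satisfy

$$
\operatorname{sign}(n\cdot\lambda)=\operatorname{sign}(n\cdot\lambda')\qquad\text{for all }n\in\mathbb Z^q\text{ with }\|n\|_1\le4r. \tag{19}
$$

Replacing large integers by small ones with the same sign pattern is a device from combinatorial optimization [22].

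**Theorem 2.** *Under the assumptions of Section 2, and with values in $[0,\infty]$, the following hold.*

*(i) The number $\nu(\tau)$ of (5) satisfies*

$$
J^*(\tau,W)\le\nu(\tau)+\varepsilon,\qquad \nu(\tau)\le J^*(\tau,W_\varepsilon).
$$

*(ii) If $\tau$ and $\tau'$ are equivalent, then $\nu(\tau)=\nu(\tau')$. Hence*

$$
J^*(\tau',W)\le J^*(\tau,W_\varepsilon)+\varepsilon,
$$

*and the same holds with $\tau$ and $\tau'$ exchanged.*

*(iii) Every $\tau$ is equivalent to some $\tau'$ with $\tau'_l<q(4r)^l=O(\varepsilon^{-2l})$. For $l=1$, all delays of length at least $4r$ are equivalent.*

*Proof.* (i) The second inequality follows by averaging the last statement of Lemma 2. For the first, suppose $\nu(\tau)<\infty$. Then $0\in\Gamma$ by Lemma 3. By (5) and (6), some ranking has $V(\pi)+K\Theta(\pi)\le\nu(\tau)+\varepsilon/4$. Apply Theorem 1 with this ranking and $z_0=0$.

(ii) By (19), the map $\iota(n\cdot\lambda)=n\cdot\lambda'$, $\|n\|_1\le2r$, is a well-defined increasing bijection from $S_{2r}$ onto the corresponding ball $S'_{2r}$. For $k\in S_r$, it maps $k+S_r$ onto $\iota(k)+S_r'$. It therefore maps the cell $C_0$ of a ranking of $S_{2r}$ onto the cell $C_0'$ of the transported ranking.

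For $j,k\in S_r$, (19) also shows that $j=k-\lambda_\rho$ if and only if $\iota(j)=\iota(k)-\lambda'_\rho$. Problem (4) depends only on the order of the times and on these relations. Corresponding cells thus have equal values, and $\nu(\tau)=\nu(\tau')$.

(iii) Consider the cone of all $v\in\mathbb R^q$ such that $n\cdot v\ge0$ for every integer vector $n$ with $\|n\|_1\le4r$ and $n\cdot\lambda\ge0$. It contains $\lambda$ and lies in the nonnegative orthant. Each extreme ray is determined by $l$ independent tight constraints. By Cramer's rule and Hadamard's inequality, it has an integer generator with entries at most $(4r)^l$.

By Carathéodory's theorem, $\lambda=\sum_ic_iv_i$ with at most $q$ such generators and $c_i>0$. Put

$$
\lambda'=\sum_i(c_i+1-\lceil c_i\rceil)\,v_i.
$$

This is an integer vector, and its coefficients lie in $(0,1]$. Its entries are therefore at most $q(4r)^l$. For each constraint vector $n$, both $n\cdot\lambda$ and $n\cdot\lambda'$ are nonnegative, and each is positive exactly when some $n\cdot v_i$ is positive. This proves (19).

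In particular, the entries of $\lambda'$ are positive and strictly increasing. Since $\lambda'\le\lambda$ entrywise, $\lambda'_0=1$, so $\lambda'$ is a vector of lags.

Finally, let $l=1$ and $\lambda_1\ge4r$. If $\|n\|_1\le4r$ and $n_1\neq0$, the sign of $n_0+n_1\lambda_1$ is that of $n_1$. This proves the last claim. ∎

The next result is a necessary and sufficient counterpart of delay-independent Lyapunov–Krasovskii synthesis conditions.

**Corollary 1.** *The following are equivalent.*

*(a) There is an $\varepsilon>0$ such that, for every delay vector, some controller is safe for $W_\varepsilon$.*

*(b) There is an $\varepsilon\in(0,1]$ such that, when the construction is applied to $W_\varepsilon$ in place of $W$, the LMIs for a table on a positive translate of $S_r$ are feasible for the finitely many $\tau$ with $\tau_l<q(4r)^l$.*

*Proof.* We have $(W_\varepsilon)_\varepsilon=W_{2\varepsilon}$. If (a) holds with margin $2\varepsilon$, Lemma 3 gives (b). If (b) holds, Lemma 3 and Theorem 2(ii)–(iii) give $\nu(\tau)<\infty$ for every $\tau$. Theorem 2(i) then gives $J^*(\tau,W_\varepsilon)<\infty$. ∎

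**Corollary 2.** *Let $l=1$, and let $D$ have full row rank. For all but countably many $d>0$, the optimal cost $J^*(\tau,W(d))$ converges in $[0,\infty]$ as $\tau\to\infty$.*

*Proof.* Let $\underline J(d)$ and $\overline J(d)$ be the lower and upper limits. Theorem 2 and Remark 2 give $\overline J(d)\le\underline J(d+d_0\varepsilon)+\varepsilon$ for every $\varepsilon\in(0,1]$. The nondecreasing function $\underline J$ is right-continuous outside a countable set. ∎

## 4. Analytical Examples

The first example shows that the arithmetic in (19) matters. With two delays, changing a long delay by one sample can change the optimal transmission rate by a fixed amount.

**Example 1.** Let $X=U=[-1,1]$, $W=[-\frac13,\frac13]$, $Q=R=0$, $p=1$, and

$$
x_k=\tfrac12x_{k-\lambda_1}-\tfrac12x_{k-\lambda_2}+u_{k-1}+w_{k-1}.
$$

Cancelling the delayed terms at every step is safe, so $J^*\le1$ for all delays.

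Let $\lambda_2=2\lambda_1$. Start from rest with $u=0$, and set $w_k=0$ for $k<0$. Substituting the equation for $x_{k-\lambda_1}$ gives

$$
x_k=-\tfrac14x_{k-2\lambda_1}-\tfrac14x_{k-3\lambda_1}+w_{k-1}+\tfrac12w_{k-1-\lambda_1}.
$$

By induction $|x_k|\le1$, so $J^*=0$.

Now let $\lambda_1$ be even and $\lambda_2=2\lambda_1+1$, and take $w_{k-1}=(-1)^k/3$. Multiply the plant equation by $(-1)^k$ and sum over $k$. The state terms telescope, so every safe controller satisfies

$$
\Big|\sum_{k=1}^N(-1)^ku_{k-1}\Big|\ge\frac N3-2\lambda_2 .
$$

An interval on which $u$ is held contributes at most $1$ to the left side. Hence $J^*\ge1/3$, however large $\lambda_1$ is.

The second example shows that the margin is what makes long delays tractable. Its encoding of logic by linear inequalities is standard [23].

**Proposition 1.** *There are a time-invariant plant with one delay and a symmetric polytope $X$ for which the following problem is PSPACE-hard: given $\tau$ and a rational history $z_0$, decide whether $z_0\in\mathcal K(\tau,\{0\})$. The plant satisfies Corollary 1(a) with $W=\{0\}$.*

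*Proof.* Fix a deterministic one-tape machine that decides a PSPACE-complete language within the cells occupied by its input. Such a machine exists by padding. Let it repeat its final configuration forever. Write its configurations one after another, each preceded by a separator, using $n\ge3$ letters of a fixed alphabet $\Sigma$ per configuration. After the first configuration, the resulting sequence obeys

$$
c_k=G(c_{k-n-1},c_{k-n},c_{k-n+1})
$$

for a fixed map $G$.

The plant has state $(s,v^0,v^1,v^2,v^3)\in\mathbb R\times(\mathbb R^\Sigma)^4$, input $(u^0,u^1)\in\mathbb R\times\mathbb R^\Sigma$ and $u_{\rm sat}=1$. With $\lambda_1=n-1$, its equations are

$$
s_k=2s_{k-1}+u^0_{k-1},\quad v^0_k=u^1_{k-1},\quad v^1_k=v^0_{k-\lambda_1},\quad v^2_k=v^1_{k-1},\quad v^3_k=v^2_{k-1}.
$$

Let $Y$ be the polytope of quadruples of probability vectors such that $v^0$ vanishes on the letters carrying a rejecting state and

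$$
v^0[G(a,b,c)]\ge v^3[a]+v^2[b]+v^1[c]-2\qquad(a,b,c\in\Sigma).
$$

Let $X$ be the convex hull of $\{1\}\times Y$, of its negative, and of $\{0\}\times[-1,1]^{4|\Sigma|}$. This is a symmetric polytope with the origin in its interior, and its slice $s=1$ is $Y$.

Build $z_0$ from the first three configurations, with $s=1$ and with letters encoded as unit vectors. This takes polynomial time. Safety forces $u^0=-1$ and $s=1$ forever. The inequalities of $Y$ then force $v^0_k$ to be the unit vector of $c_k$, by induction on $k$. This forced trajectory is safe exactly when no rejecting state occurs, that is, when the machine accepts.

Finally, start from rest and use $u^0_k=-2s_k$ and $u^1_k=0$. Every state coordinate is then a sum of at most four disturbance entries. This controller is safe for $\varepsilon X$ with a small $\varepsilon$ that does not depend on the delay. ∎
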